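# α-Maxmin Stopping under an Ambiguous Volatility Level: the Need for Randomized Equilibria

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent with the α-maxmin preference, $0<\alpha<1$, stops a uniformly elliptic diffusion in $\mathbb R^d$ whose generator is known only up to a constant factor. For a driftless state, this is ambiguity about the level of volatility. The payoff is bounded, nonnegative, semiconvex and smooth away from its kinks, and policies are Markov with continuous values. We show that no stopping region is a weak equilibrium, unless stopping at once in every state is one. Randomization restores existence. For any compact set of levels, equilibria with Poisson decision times converge along subsequences to a randomized policy that satisfies the weak equilibrium condition almost everywhere and in $L^1_{\rm loc}$. With two levels, the condition holds at every state and the equilibrium values are unique. They solve a pair of obstacle problems and dominate those of every mild equilibrium, and the stopping regions grow with ambiguity aversion. We also show that the optimal equilibrium in the real options model of Huang and Yu (2021) is neither weak nor strong, which answers a question of theirs in the negative.

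## 1 Introduction

An agent who faces model ambiguity, and is neither a complete pessimist nor a complete optimist, has to weigh the worst case against the best. The α-maxmin preference of Ghirardato et al. (2004) does so with fixed weights. For a set $\mathcal P$ of priors, it leads to the stopping objective
$$\alpha\inf_{\mathbb P\in\mathcal P}\mathbb E^{\mathbb P}[e^{-r\tau}g(X_\tau)]+(1-\alpha)\sup_{\mathbb P\in\mathcal P}\mathbb E^{\mathbb P}[e^{-r\tau}g(X_\tau)].$$
This objective is time-inconsistent. Huang and Yu (2021) therefore look for stopping regions from which no future self deviates. For one-dimensional diffusions they obtain all such regions by iteration. In a real options problem they find the best one, and observe that it grows with $\alpha$.

Their equilibria, which go back to Huang and Nguyen-Huu (2018), are now called *mild*. They test only one of the two possible deviations. A self who is told to stop cannot really continue, because the next self stops at once. In particular, the whole state space is always a mild equilibrium. A *weak* equilibrium also requires that a delay of length $\varepsilon$ gain at most $o(\varepsilon)$, and a *strong* one that a short delay gain nothing; see Christensen and Lindensjö (2018) and Bayraktar et al. (2021). Huang and Yu (2021, Remark 4.1) ask whether their optimal equilibrium is strong. They also leave open mixed strategies and multi-dimensional states.

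Results for discounting with decreasing impatience suggest that stopping regions should suffice. Optimal mild equilibria are strong for Markov chains (Bayraktar et al., 2021) and weak for one-dimensional diffusions (Bayraktar et al., 2023). Wang and Zhou (2026) construct pure weak equilibria for multi-dimensional diffusions on a finite horizon. For more general objectives in one dimension, Luo and Yu (2026) give conditions under which penalization converges to a pure equilibrium. All these works concern a single law of the state.

We show that an ambiguous volatility level leads to the opposite conclusion. To see why, take two volatilities $\sigma_1<\sigma_2$. At the boundary of a stopping region, the worst-case and best-case values have kinks $k_1<k_2$. The selves just outside the region agree to continue only if $\alpha k_1+(1-\alpha)k_2\ge0$. A short delay at the boundary earns a positive multiple of
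$$\big(\alpha\sigma_1k_1+(1-\alpha)\sigma_2k_2\big)\sqrt\varepsilon,$$
which is then strictly positive. Wherever the boundary is placed, some self deviates.

Our priors are diffusions in $\mathbb R^d$ with generators $sA$. Here $A$ is uniformly elliptic with smooth coefficients, and the level $s$ lies in a compact set $S$ with at least two points. We take $0<\alpha<1$, a bounded payoff satisfying Assumption 2.1, and Markov policies with continuous values. The contributions are as follows.

1. For every $S$, no pure policy is a weak equilibrium, apart from immediate stopping in a trivial case (Theorem 3.1).
2. For every $S$, there is a randomized mild equilibrium that passes the delay test almost everywhere and in $L^1_{\rm loc}$ (Theorem 4.1). It arises as a limit of equilibria with frequent decision times. The $L^1_{\rm loc}$ test still excludes all nontrivial pure policies.
3. When $S$ has two points, a weak equilibrium exists and its values are unique. It dominates all mild equilibria, pure or randomized, and its stopping regions grow with $\alpha$ (Theorem 5.1).
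4. In the real options model of Huang and Yu, with intervals of drifts and volatilities, the optimal equilibrium is not weak (Proposition 6.1). For zero drift and two volatilities, we compute the equilibrium that replaces it (Proposition 6.2).

For more than two levels, we do not prove uniqueness or the delay test at every state.

Randomized stopping through intensities and local times was introduced to time-inconsistent problems by Christensen and Lindensjö (2020) and Bodnariu et al. (2024). Tan et al. (2021) show that pure equilibria fail to exist for some parameters of a model with weighted discounting. Auster et al. (2024) find random stopping by a maxmin agent who updates each prior in a Wald problem. Here the cause is different, and it operates for every nontrivial payoff in our class.

The paper is organized as follows. Section 2 gives the set-up. Section 3 rules out pure equilibria, and Section 4 constructs randomized ones. Section 5 treats two levels, and Section 6 real options. Appendix A proves the estimates used in Section 4.

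## 2 The Set-up

Let $A=\frac12\sum a_{ij}\partial_{ij}+b\cdot\nabla$ on $\mathbb R^d$. The coefficients and all their derivatives are bounded, and $a$ is uniformly positive definite. Let $X$ be the associated diffusion, with expectations $\mathbb E^x$, semigroup $P_t$ and resolvent $G_\beta=(\beta-A)^{-1}$.

Let $S\subset(0,\infty)$ be compact, with $s_1:=\min S<s_2:=\max S$. The prior with level $s\in S$ is the law of $(X_{st})_{t\ge0}$, whose generator is $sA$. When $b=0$, the volatility is simply multiplied by $\sqrt s$. As in Section 4 of Huang and Yu (2021), all selves entertain the same constant parameters. The priors are thus mutually singular, not rectangular, and not updated.

### 2.1 The α-maxmin Objective and Stopping Policies

Fix $r>0$ and $\alpha\in(0,1)$. For a continuous function $s\mapsto f_s$, put $\Phi(f_s):=\alpha\min_Sf_s+(1-\alpha)\max_Sf_s$. Define
$$p_s:=(1-\alpha)(s_2-s),\qquad p:=p_{s_1},\qquad \bar s:=s_1+p=\alpha s_1+(1-\alpha)s_2 .$$
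For $y\in\mathbb R$ and $c\ge0$,
$$\Phi(sy)\le c\iff \bar s y\le c.\tag{2.1}$$

**Assumption 2.1.** The payoff $g\ge0$ is bounded, Lipschitz, semiconvex and not identically zero. It is $C^2$ near every point at which it is positive and differentiable.

This assumption holds throughout. It covers puts and basket puts in logarithmic coordinates. It implies $Ag\ge-C$ in the sense of distributions. The letters $C$ and $c$ denote positive constants that may change from line to line.

A *policy* $(R,\Lambda)$ consists of a closed set $R$, with entry time $\zeta$, and a nondecreasing continuous additive functional $\Lambda$ of $X$ on $[0,\zeta)$. The agent stops on reaching $R$. Before that, along the path $(X_{st})$, he stops with cumulative hazard $\Lambda_{st}/s$. If $\Lambda_t=\int_0^t\lambda(X_u)du$, this means stopping with *intensity* $\lambda$ per unit of calendar time, whatever the prior. The policy is *pure* if $\Lambda=0$.

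With $N_t:=rt+\Lambda_t$, the value under level $s$ is
$$u_s(x):=\mathbb E^x\Big[\int_0^\zeta e^{-N_t/s}g(X_t)\frac{d\Lambda_t}{s}+e^{-N_\zeta/s}g(X_\zeta)\Big].\tag{2.2}$$
Here $N_\zeta:=N_{\zeta-}$, and the last term is zero if $N_\zeta=\infty$. Clearly $0\le u_s\le\|g\|_\infty$. Differentiating in $s$ and using $d\Lambda\le dN$ gives
$$|u_s-u_{s'}|\le C|s-s'|,\tag{2.3}$$
uniformly over all policies.

We consider only policies for which every $u_s$ is continuous. A pure policy has this property if all points of $R$ are regular, which is automatic when $d=1$. Write
$$J:=\Phi(u_s),\qquad v:=u_{s_2},\qquad w_s:=\alpha u_s+(1-\alpha)v,$$
$$U_s:=u_s-g,\qquad V:=v-g,\qquad W_s:=w_s-g .$$
By the Markov property and integration by parts,
$$s\,u_s(X_t)-\int_0^t\big(ru_s(X_u)\,du+U_s(X_u)\,d\Lambda_u\big)\ \text{ is a local martingale on }[0,\zeta).\tag{2.4}$$

### 2.2 Equilibria

A self who waits for time $\varepsilon$, and then follows the policy, obtains $J^\varepsilon:=\Phi(e^{-r\varepsilon}P_{s\varepsilon}u_s)$. Let $\Gamma_\varepsilon:=(J^\varepsilon-J)/\varepsilon$.

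**Definition 2.1.** A policy is a *mild equilibrium* if $J\ge g$ and $\Lambda$ does not increase while $J(X)>g(X)$. A mild equilibrium is

- *weak* if $\limsup_{\varepsilon\downarrow0}\Gamma_\varepsilon(x)\le0$ for every $x$;
- *weak in the mean* if $\Gamma_\varepsilon^+\to0$ in $L^1_{\rm loc}(\mathbb R^d)$.

For pure policies with regular $R$, mild equilibria are the equilibria of Huang and Yu (2021). Weak equilibria are as in Bayraktar et al. (2023), since $\Gamma_\varepsilon\to0$ off $R$ for a pure policy. A pure mild equilibrium is *strong* if, at each $x\in R$, we have $\Gamma_\varepsilon(x)\le0$ for small $\varepsilon$. It is then weak. The notion "weak in the mean" is introduced here. It says that the total gain from delay, over the selves in any bounded region, is $o(\varepsilon)$.

Bounding the maximum in $J^\varepsilon$ from below by its term $s=s_2$, we get
$$e^{r\varepsilon}J^\varepsilon\ge\min_{s\in S}\big\{P_{s\varepsilon}w_s+(1-\alpha)(P_{s_2\varepsilon}-P_{s\varepsilon})v\big\}.\tag{2.5}$$

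### 2.3 Analytic Tools

We use elliptic regularity, the strong maximum principle and Hopf's lemma as in Gilbarg and Trudinger (2001). We also use the following standard facts, in which $\phi,\phi_i,\Psi$ are continuous.

**(T1)** For locally bounded $h$, the inequality $A\phi\ge h$ holds in distributions on an open set if and only if $\phi(X)-\int h(X)dt$ is a local submartingale there. For continuous $h$, this is equivalent to the viscosity inequality (Ishii, 1995). If it holds on $\mathbb R^d$ with $\phi,h$ bounded, then $G_\beta h\le2\|\phi\|_\infty$. If $\phi\in H^2_{\rm loc}$, then $A\phi=0$ a.e. on $\{\phi=0\}$.

**(T2)** Suppose $\phi_1\ge\phi_2$, that $A\phi_2\ge-C$ everywhere, and that $A\phi_1\ge-C$ on $\{\phi_1>\phi_2\}$. Then $A\phi_1\ge-C$ everywhere. This is immediate in the viscosity formulation.

**(T3)** (Kato's inequality.) If $A\phi_i\ge h_i$ for finitely many $i$, then $A\max_i\phi_i\ge h_{i(\cdot)}$ for any Borel choice $i(\cdot)$ of a maximizing index. This follows from Tanaka's formula.

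**(T4)** Let $\Psi$ be bounded, $k\in\mathbb R$ and $c>0$. Suppose that at every $x\in\{\Psi>k\}$, the function $\Psi$ is touched from below by some $\phi$ with $A\phi\ge c$ near $x$. Then $\Psi\le k$. To see this, consider a maximum point of $\Psi-\eta\sqrt{1+|x|^2}$ for small $\eta>0$.

**(T5)** On bounded time intervals, the transition density of $X$ has two-sided Gaussian bounds (Aronson, 1967). As $t\downarrow0$, the law of $(X_t-x)/\sqrt t$ tends in total variation to $N(0,a(x))$, by the parametrix expansion (Friedman, 1964).

We first identify the best case in a mild equilibrium.

**Lemma 2.1.** *In a mild equilibrium, $u_s\le v$ for all $s\in S$. Hence $g\le J=\min_sw_s\le v$. Moreover, $s_2Av\ge rv$ off $R$, and $Av\ge-C$ on $\mathbb R^d$.*

*Proof.* Let $\Psi=\max_su_s-v$ and $k>0$. Suppose $\Psi(x)>k$, with the maximum attained at $s$. Then $x\notin R$ and $u_s(x)\ge J(x)\ge g(x)\ge0$. By continuity,
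$$U_s/s-V/s_2>0\quad\text{and}\quad u_s/s-v/s_2>k/s_2\quad\text{near }x .$$
By (2.4), $A(u_s-v)\ge rk/s_2$ near $x$. Thus $\Psi\le k$ by (T4), and $k>0$ is arbitrary. The last two claims follow from (2.4), $V\ge0$ and (T2). ∎

## 3 Non-Existence of Pure Equilibria

Let $\phi$ be bounded and continuous, and suppose that $m:=A\phi+C$ is a nonnegative measure. For $t<t'$,
$$P_{t'}\phi-P_t\phi+C(t'-t)=\int_t^{t'}P_um\,du\ge0 .\tag{3.1}$$
The next lemma turns the delay test into regularity.

**Lemma 3.1.** *Consider an equilibrium that is weak or weak in the mean. Let $\phi$ be as above and $0<\theta<s_2$. Suppose that, on $\mathbb R^d$ and for all $\varepsilon\in(0,1)$,*
$$J^\varepsilon-J\ge c\min\{P_{\theta\varepsilon}\phi-\phi,\ P_{s_2\varepsilon}\phi-P_{\theta\varepsilon}\phi\}-C\varepsilon .$$
*Then $A\phi\in L^\infty$. In particular, $\phi\in W^{2,q}_{\rm loc}$ for all $q<\infty$, and $\phi\in C^1$.*

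*Proof.* By (3.1) and the Gaussian lower bound, both differences at $x$ are at least $c\,\varepsilon^{1-d/2}m(B(x,\sqrt\varepsilon))-C\varepsilon$. Therefore
$$\varepsilon^{-d/2}m(B(x,\sqrt\varepsilon))\le C\big(1+\Gamma_\varepsilon^+(x)\big).$$
If the equilibrium is weak, the upper density of $m$ is bounded by one constant at every point. Hence $m\le C\,dx$. If it is weak in the mean, we obtain the same bound by integrating against a nonnegative test function and letting $\varepsilon\downarrow0$. ∎

Pure policies cannot have this regularity. For them, $u_s=\mathbb E^x[e^{-r\zeta/s}g(X_\zeta)]$ is defined and nondecreasing for all $s\in[s_1,s_2]$. It is continuous in $x$, being smooth off $R$ and squeezed between $u_{s_1}$ and $u_{s_2}$.

**Lemma 3.2.** *Consider a pure mild equilibrium and $s\in(s_1,s_2]$. Let $\Omega$ be a component of $R^c$ on which the values are not identically zero. Then $u_s-u_{s_1}$ does not agree on $\Omega$ with any nonnegative function in $C^1(\mathbb R^d)$.*

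*Proof.* The set $R$ is nonempty, since $J\ge g\not\equiv0$. On $\Omega$, the function $\phi=u_s-u_{s_1}$ is nonnegative, is not identically zero, and satisfies $sA\phi\le r\phi$. So it is positive there. Take a ball in $\Omega$ that touches $R$ at a point $y$. Then $\phi(y)=0$, and the inward normal derivative at $y$ is positive by Hopf's lemma. But a nonnegative $C^1$ function has zero gradient at its zeros. ∎

**Theorem 3.1.** *A pure policy is weak, or weak in the mean, if and only if $R=\mathbb R^d$ and*
$$\bar sAg\le rg\quad\text{on }\mathbb R^d.\tag{3.2}$$
*In particular, no such policy exists if $g$ has a zero or a point of non-differentiability.*

*Proof.* Consider a pure equilibrium of either kind. Put $\theta=(s_1+s_2)/2$ and $\phi=u_\theta-u_{s_1}\ge0$. We have $J=w_{s_1}$ and
$$v=J+\alpha(v-u_\theta)+\alpha\phi .\tag{3.3}$$
By (T2), comparing with $g$ or with $0$, each of $J$, $v-u_\theta$ and $\phi$ satisfies $A(\cdot)\ge-C$. So (3.1) applies to all three.

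If $s\ge\theta$, then $w_s\ge J+\alpha\phi$. The expression in braces in (2.5) is then at least
$$J+\alpha(P_{\theta\varepsilon}\phi-\phi)-C\varepsilon .$$
If $s<\theta$, then $w_s\ge J$, and by (3.3) the expression is at least
$$J+\alpha(1-\alpha)(P_{s_2\varepsilon}-P_{\theta\varepsilon})\phi-C\varepsilon .$$
Lemma 3.1 gives $\phi\in C^1$. By Lemma 3.2, all values vanish off $R$. As $0\le g\le J$, it follows that $u_s\equiv g$ for all $s$.

Now $J^\varepsilon-J\ge P_{s_1\varepsilon}g-g-C\varepsilon$. Lemma 3.1 gives $Ag\in L^\infty$, so $g$ is $C^1$, and is $C^2$ on $\{g>0\}$. On that set, $\Gamma_\varepsilon\to\Phi(sAg)-rg$ locally uniformly. On $\{g=0\}$, we have $Ag=0$ a.e. Together with (2.1), this proves (3.2). The strong maximum principle then gives $g>0$ everywhere, whence $R=\mathbb R^d$.

Conversely, (3.2) and $Ag\ge-C$ make $g$ positive and $C^1$, hence $C^2$. The same limit of $\Gamma_\varepsilon$ shows that $R=\mathbb R^d$ is an equilibrium of both kinds. ∎

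**Remark 3.1.** The restriction $0<\alpha<1$ is essential. For $\alpha=1$, the classical optimal stopping region for the level $s_1$ satisfies $J\ge g$ and $J^\varepsilon\le J$. For $\alpha=0$, so does the one for $s_2$.

## 4 Existence of Randomized Equilibria

### 4.1 Poisson Decision Times

Suppose that the agent may stop only at the jumps of an independent Poisson process with rate $n$, as in Dupuis and Wang (2002). If he then stops with probability $\lambda(x)/n$, his continuation values are those of the policy with $R=\emptyset$ and intensity $\lambda$. They are the unique bounded $W^{2,q}_{\rm loc}$ solutions of
$$sAu_s=ru_s+\lambda U_s .\tag{4.1}$$
In this game no short-time test is needed to define an equilibrium.

**Definition 4.1.** A Borel function $\lambda:\mathbb R^d\to[0,n]$ is an *$n$-equilibrium* if $\lambda=n$ a.e. on $\{J<g\}$ and $\lambda=0$ a.e. on $\{J>g\}$.

**Lemma 4.1.** *An $n$-equilibrium exists for every $n\in\mathbb N$.*

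*Proof.* The set $\{0\le\lambda\le n\}\subset L^\infty$ is convex and weak-$*$ compact. By $W^{2,q}$ estimates, uniqueness in (4.1), and (2.3), weak-$*$ convergence of $\lambda$ implies locally uniform convergence of $J$. Assign to $\lambda$ the set of intensities equal to $n$ on $\{J<g\}$ and to $0$ on $\{J>g\}$. This correspondence has nonempty convex values and a closed graph. The Kakutani–Fan–Glicksberg theorem applies. ∎

The difficulty as $n\to\infty$ is that $\lambda U_s$ could concentrate on thin sets and create kinks. The next lemma, proved in Appendix A, prevents this.

**Lemma 4.2.** *Let $\lambda$ be an $n$-equilibrium and $\nu:=\lambda V^+$. The following hold with $C$ independent of $n$, $\lambda$, $s$ and $\delta$.*

*(a) We have $U_s\le V+C/n$ and $W_s\ge-C/n$. Moreover, $|Au_s|\le C(1+\nu)$ and $\nu\le s_2Av+C$.*

*(b) There is a bounded $\rho\ge0$ with $G_1\rho\le C$, and for each $\delta\in(0,s_2-s_1]$ a continuous $\psi$ with $0\le\psi\le C/(n\delta)$, with the following property. If $Ag\ge\gamma$ on an open set $O$, with $\gamma$ continuous, then on $O$*
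$$Av\le A\psi+\max\Big\{H,\frac{rv}{s_2}\Big\}+C\delta\rho,\qquad H:=\max_{s\in S,\ s\le s_2-\delta}\frac{rg-s\gamma}{p_s}.\tag{4.2}$$

### 4.2 The Existence Result

**Theorem 4.1.** *Let $\lambda_n$ be an $n$-equilibrium for each $n$. Every subsequence has a further subsequence whose values converge, locally uniformly on $S\times\mathbb R^d$, to the values of a policy with an intensity. This policy is an equilibrium that is weak in the mean. It satisfies $R=\{v=g\}$, $u_s\in H^2_{\rm loc}$, and $\lim_{\varepsilon\downarrow0}\Gamma_\varepsilon\le0$ a.e. Unless (3.2) holds, it is not pure.*

*Proof.* **Step 1: compactness.** Take $O=\mathbb R^d$ and $\gamma=-C$ in (4.2). With Lemma 4.2(a), this gives
$$\nu_n\le s_2A\psi_n+C/\delta+C\delta\rho_n .\tag{4.3}$$
For $\beta\ge1$, (T1) yields $G_\beta\nu_n\le C\big((n\delta)^{-1}+(\beta\delta)^{-1}+\delta\big)$. Optimizing in $\delta$, we get
$$G_\beta\nu_n\le C(\beta^{-1}+n^{-1})^{1/2}.\tag{4.4}$$
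The same bound holds for $|u^n_s-\beta G_\beta u^n_s|=|G_\beta Au^n_s|$. For fixed $\beta$, the functions $\beta G_\beta u_s^n$ are equi-Lipschitz. By (2.3) and the Arzelà–Ascoli theorem, a subsequence of $u^n$ converges locally uniformly on $S\times\mathbb R^d$ to a continuous $u$. Define $v,J,U_s,V,W_s$ from this limit.

**Step 2: there is no concentration.** The kernel of $G_1$ is bounded below near the diagonal. Hence $\nu_ndx$ and $\rho_ndx$ have uniformly bounded mass on unit balls. Passing to a subsequence, let $\nu$ and $\rho$ be their vague limits. By (4.3),
$$\nu\le C\delta^{-1}dx+C\delta\rho\qquad\text{for all }\delta\in(0,s_2-s_1].$$
Letting $\delta\downarrow0$ shows that $\nu$ has no singular part. Its density, also written $\nu$, satisfies $\nu^2\le C(1+\rho_{\rm ac})$, where $\rho_{\rm ac}$ is the density of the absolutely continuous part of $\rho$. So $\nu$ is square integrable on unit balls, uniformly.

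Since $|Au_s|\le C(1+\nu)$, we have $u_s\in H^2_{\rm loc}$. The kernel of $G_\beta$ is lower semicontinuous, so (4.4) gives $G_\beta\nu\le C\beta^{-1/2}$.

**Step 3: the limiting policy.** By Lemma 4.2(a), $U_s\le V$ and $W_s\ge0$. Thus $J\ge g$ and $|U_s|\le CV$. Put $R=\{V=0\}$, and $\lambda=\nu/V$ off $R$.

On compact subsets of $R^c$, we have $\lambda_nU_s^n=\nu_nU^n_s/V^n$ for large $n$. Hence (4.1) holds off $R$. On compact subsets of $\{J>g\}$, we have $\lambda_n=0$ for large $n$. So we may take $\lambda=0$ on $\{J>g\}$.

As $\beta\to\infty$, $G_\beta|Au_s|\to0$ uniformly. By the resolvent identity, $G_1Au_s$ is therefore bounded and continuous. It follows that $u_s=G_1(u_s-Au_s)$ everywhere, so $u_s(X)-\int Au_s(X)dt$ is a martingale from every starting point. Also, $\Lambda=\int\lambda(X)dt$ is finite before $\zeta$. Consequently
$$e^{-N_t/s}u_s(X_t)+\int_0^te^{-N_u/s}g(X_u)\frac{d\Lambda_u}s$$
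is a bounded local martingale on $[0,\zeta)$. Letting $t\uparrow\zeta$, and using $u_s=g$ on $R$, gives (2.2). Thus $(R,\Lambda)$ is a mild equilibrium with values $u_s$.

**Step 4: the stopping region.** Let $O$ be the open set of points near which $g$ is positive and $C^2$, and at which $\bar sAg>rg$. Use $\gamma=Ag$ in (4.2). On $O$,
$$\frac{rg-sAg}{p_s}=\frac1{1-\alpha}\Big(Ag-\frac{s_2Ag-rg}{s_2-s}\Big)$$
decreases in $s$. So $H=(rg-s_1Ag)/p<Ag$.

Let $n\to\infty$ and then $\delta\downarrow0$. We obtain $Av\le\max\{H,rv/s_2\}$ a.e. on $O$. On $O\cap R$, the right side is strictly less than $Ag$, whereas $Av=Ag$ a.e. Hence $O\cap R$ is null.

Almost every point of $\{g>0\}$ is a point of differentiability of $g$, and $Av=0$ a.e. on $R\cap\{g=0\}$. We conclude that
$$\bar sAv\le rg\quad\text{a.e. on }R.\tag{4.5}$$

**Step 5: the delay test.** Put $h_s=\lambda U_s$ off $R$, and $h_s=sAv-rg$ on $R$. Then $h_s=sAu_s-ru_s$ a.e., so
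$$e^{-r\varepsilon}P_{s\varepsilon}u_s-u_s=\int_0^\varepsilon e^{-rt}P_{st}h_s\,dt .$$
Regard $h$ as a map from $\mathbb R^d$ to $C(S)$. Its norm is at most $C(1+\nu)$. At each Lebesgue point of this map, the Gaussian upper bound gives
$$e^{-r\varepsilon}P_{s\varepsilon}u_s=u_s+\varepsilon h_s+o(\varepsilon),\quad\text{uniformly in }s .$$
Off $R$, we have $\Phi(u_s+\varepsilon h_s)=g+(1+\varepsilon\lambda)(J-g)=J$. On $R$, we have $\Phi(u_s+\varepsilon h_s)=J+\varepsilon(\Phi(sAv)-rg)$. By (4.5) and (2.1), $\lim\Gamma_\varepsilon\le0$ a.e.

The Gaussian upper bound also shows that $\Gamma_\varepsilon$ is bounded in $L^2_{\rm loc}$. Hence $\Gamma_\varepsilon^+\to0$ in $L^1_{\rm loc}$. The last assertion follows from Theorem 3.1. ∎

## 5 Two Levels: Uniqueness and Optimality

In this section $S=\{s_1,s_2\}$. Adding all mixtures of the two priors does not change the objective. So this is the case of a calm and a turbulent scenario with unknown odds.

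Write $w:=w_{s_1}$. By Lemma 2.1, $J=w$ in a mild equilibrium. For a pair of functions $(w,v)$, define
$$\pi_1:=rw-s_1Aw-\frac{rp}{s_2}v,\qquad \pi_2:=rw-A(s_1w+pv).$$
We will characterize weak equilibria by the system
$$\min\{\pi_1,\ w-g\}=0,\qquad\min\{\pi_2,\ v-g\}=0\qquad\text{a.e.}\tag{5.1}$$
A *solution* of (5.1) means a pair of bounded functions with $w\le v$ that lie in $W^{2,q}_{\rm loc}$ for all $q<\infty$ and satisfy (5.1).

### 5.1 A Comparison Principle

Let $w,v$ be bounded and continuous, with $g\le w\le v$. Call $(w,v)$

- a *subsolution* if $\pi_1\le0$ on $\{w>g\}$, and both $\pi_2\le0$ and $s_2Av\ge rv$ on $\{v>g\}$;
- a *supersolution* if $\pi_1,\pi_2\ge0$ on $\mathbb R^d$, and $s_2Av\le rv$ on $\{w>g\}$.

Since $\pi_1-\pi_2=(p/s_2)(s_2Av-rv)$, a solution of (5.1) is both.

**Lemma 5.1.** *If $(\hat w,\hat v)$ is a subsolution and $(w,v)$ a supersolution, then $\hat w\le w$ and $\hat v\le v$.*

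*Proof.* Put $y=\hat w-w$, $z=\hat v-v$ and
$$\Psi=s_1y^++pz^+ .$$
Suppose that $\mu:=\sup\Psi>0$. At a point $x$ with $\Psi(x)>0$, we have $\hat v(x)>g(x)$ and $\bar s\hat v(x)\ge\Psi(x)$. Choose $\phi$ as follows.

- If $z(x)>0$ and $y(x)\ge0$, take $\phi=s_1y+pz$. The inequalities for $\pi_2$ give $A\phi\ge ry$ near $x$.
- If $z(x)>0$ and $y(x)<0$, then $w(x)>g(x)$. Take $\phi=pz$. Then $A\phi\ge rpz/s_2$ near $x$.
- If $z(x)\le0$, then $y(x)>0$ and $\hat w(x)>g(x)$. Take $\phi=s_1y$. The inequalities for $\pi_1$ give $A\phi\ge ry-rpz/s_2$ near $x$.

In each case, $\phi$ touches $\Psi$ from below at $x$. The lower bound for $A\phi$ is continuous, and is nonnegative at $x$.

Choose $\eta>0$ with $\eta\|\hat v\|_\infty\le\mu/4$. At any point where $\Psi+\eta\hat v>3\mu/4$, we have $\Psi>\mu/2$. Since $s_2A\hat v\ge r\hat v$, it follows that
$$A(\phi+\eta\hat v)\ge\frac{\eta r\mu}{2\bar ss_2}$$
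near that point. By (T4), $\Psi+\eta\hat v\le3\mu/4$ everywhere, a contradiction. ∎

**Lemma 5.2.** *In a mild equilibrium, $\pi_2=0$ and $\pi_1\ge0$ off $R$, and $\pi_1=0$ on $\{w>g\}$. Moreover, the pair $(\hat J,\hat v)$ of any mild equilibrium for an attitude $\hat\alpha\in[\alpha,1)$ is a subsolution for the attitude $\alpha$.*

*Proof.* We have $s_1w+pv=\alpha s_1u_{s_1}+(1-\alpha)s_2v$ and $(w-g)(X)\,d\Lambda=0$. By (2.4), before $\zeta$ the process $(s_1w+pv)(X)$ has drift $rw\,dt$. Hence $s_1w(X)$ has drift
$$\Big(rw-\frac{rp}{s_2}v\Big)dt-\frac p{s_2}V\,d\Lambda .$$
This proves the first assertion.

Apply it with $\hat\alpha$, for which $\hat p\le p$. Replacing $\hat p$ by $p$ subtracts $r(p-\hat p)\hat v/s_2\ge0$ from $\pi_1$. It subtracts $(p-\hat p)A\hat v$ from $\pi_2$. By Lemma 2.1, $s_2A\hat v\ge r\hat v\ge0$ on $\{\hat v>g\}$. This proves the second assertion. ∎

### 5.2 Weak Equilibria and the Obstacle System

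**Proposition 5.1.** *If an equilibrium is weak or weak in the mean, then $(w,v)$ solves (5.1), and $Aw,Av\in L^\infty$.*

*Proof.* By Lemmas 2.1 and 5.2 and (T2), we have $Aw,Av\ge-C$. From (2.5), (3.1) and $v\ge w$,
$$J^\varepsilon-J\ge\min\big\{P_{s_1\varepsilon}v-v,\ (1-\alpha)(P_{s_2\varepsilon}-P_{s_1\varepsilon})v\big\}-C\varepsilon .$$
Lemma 3.1 gives $Av\in L^\infty$. Off $R$, we have $Aw\le C$ because $\pi_1\ge0$. Applying (T2) to $-w\ge-v$ gives $Aw\in L^\infty$.

At a.e. point of $R$, we now have $Au_{s_1}=Aw=Av$ and $\Gamma_\varepsilon\to\Phi(sAv)-rg$. By (2.1), either equilibrium condition gives $\pi_2=rg-\bar sAv\ge0$ a.e. on $R$. Then also
$$\pi_1\ge rg\Big(1-\frac{s_1}{\bar s}-\frac p{s_2}\Big)=rgp\Big(\frac1{\bar s}-\frac1{s_2}\Big)\ge0\quad\text{a.e. on }R.$$
Lemma 5.2 supplies the rest of (5.1). ∎

To verify the delay test on the free boundaries, we use the following version of Caffarelli's alternative.

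**Theorem** (Blank and Teka, 2014). *Let $Y\ge0$ belong to $W^{2,q}_{\rm loc}$ for all $q<\infty$ and solve $\sum c_{ij}\partial_{ij}Y=1_{\{Y>0\}}$ in a ball. Suppose that $(c_{ij})$ is symmetric, uniformly elliptic and continuous. Then $\{Y=0\}$ has a Lebesgue density, equal to $0$ or $1/2$, at every free boundary point.*

**Proposition 5.2.** *An equilibrium that is weak in the mean is weak.*

*Proof.* By Proposition 5.1, $(w,v)$ solves (5.1). Fix $x$. We claim that the limits
$$\ell_i:=\lim_{t\downarrow0}P_t(Au_{s_i})(x),\qquad i=1,2,$$
exist. As $Au_{s_i}$ is bounded, this is a local question. If $w(x)>g(x)$, then $Au_{s_i}$ is continuous near $x$, and the claim is clear.

Suppose $w(x)=g(x)$. Since $s_1Aw\le rw$ and $w\not\equiv0$, we have $w>0$ everywhere. The semiconvex function $g$ is touched from above at $x$ by $w\in C^1$. So it is differentiable at $x$, and hence $C^2$ near $x$.

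Let $Y$ be either $w-g$ or $s_1(w-g)+p(v-g)$. By (5.1) and (T1), near $x$,
$$AY=F1_{\{Y>0\}}\quad\text{with }F\text{ continuous}.$$
It suffices to show that the $P_t$-averages of the right side converge at $x$. This is clear if $x\notin\partial\{Y>0\}$ or $F(x)=0$. At a point of $\partial\{Y>0\}$, the strong maximum principle excludes $F(x)<0$.

In the remaining case, $F(x)>0$ and $\nabla Y(x)=0$. Make a linear change of variables so that $a(x)=I$. The theorem of Blank and Teka applies near $x$, with $c_{ij}=a_{ij}/(2(F-b\cdot\nabla Y))$. So $\{Y>0\}$ has a density at $x$. By (T5) and the radial symmetry of $N(0,I)$, the quantity $P_t1_{\{Y>0\}}(x)$ converges to this density. The claim follows.

Consequently,
$$e^{-r\varepsilon}P_{s_i\varepsilon}u_{s_i}(x)=u_{s_i}(x)+\varepsilon\big(s_i\ell_i-ru_{s_i}(x)\big)+o(\varepsilon).$$
If $u_{s_1}(x)<u_{s_2}(x)$, or if $s_1\ell_1\le s_2\ell_2$, then $\pi_2\ge0$ gives
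$$\lim_{\varepsilon\downarrow0}\Gamma_\varepsilon(x)=\alpha s_1\ell_1+(1-\alpha)s_2\ell_2-rw(x)\le0 .$$
Otherwise, $u_{s_1}(x)=u_{s_2}(x)$ and $s_1\ell_1>s_2\ell_2$. Since $u_{s_1}\le u_{s_2}$, we then have $\ell_1\le\ell_2$. These inequalities force $\ell_1,\ell_2<0$, and again $\lim\Gamma_\varepsilon(x)\le0$. ∎

### 5.3 The Main Result

**Theorem 5.1.** *Let $S=\{s_1,s_2\}$. Then (5.1) has a unique solution $(w,v)$, and the following hold.*

*(i) There is a weak equilibrium with $J=w$ and $u_{s_2}=v$. It stops on $\{v=g\}$ and continues on $\{w>g\}$. On $\{w=g<v\}$, it stops with intensity*
$$\lambda=\frac{(s_2/p)(rg-s_1Ag)-rv}{v-g}\quad\text{a.e.}\tag{5.2}$$

*(ii) Every equilibrium that is weak or weak in the mean has the same values under both priors. The values of any $n$-equilibria converge to them locally uniformly as $n\to\infty$.*

*(iii) Every mild equilibrium satisfies $\hat J\le w$ and $\hat v\le v$. If it is pure, then $\hat J<w$ at every point of $\{w>g\}$.*

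*(iv) The functions $w$ and $v$ are nonincreasing in $\alpha$. Hence the regions $\{v=g\}$ and $\{w=g\}$ are nondecreasing in $\alpha$.*

*Proof.* Lemma 5.1 gives uniqueness for (5.1). The policy of Theorem 4.1 yields a solution by Proposition 5.1, and is weak by Proposition 5.2. By (4.1), its intensity is $(s_2Av-rv)/(v-g)$. Almost everywhere on $\{w=g<v\}$, we have $Aw=Ag$ and $\pi_2=0$. This gives (5.2) and proves (i).

Part (ii) follows from Proposition 5.1 and Theorem 4.1. Part (iv) and the first claim of (iii) follow from Lemmas 5.1 and 5.2.

Finally, let $\hat R$ be a pure mild equilibrium, and suppose $\hat J(x)=w(x)>g(x)$. Near $x$, both pairs satisfy $\pi_1=0$, so
$$s_1A(w-\hat J)=r(w-\hat J)-\frac{rp}{s_2}(v-\hat v).$$
Since $x$ minimizes $w-\hat J$, we get $v(x)=\hat v(x)$. Thus $Z=s_1(w-\hat J)+p(v-\hat v)\ge0$ vanishes at $x$. Off $\hat R$, it satisfies $AZ\le r(w-\hat J)\le rZ/s_1$.

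By the strong maximum principle, $Z=0$ on the component of $\hat R^c$ containing $x$. There, $\hat u_{s_2}-\hat u_{s_1}$ agrees with the nonnegative $C^1$ function $u_{s_2}-u_{s_1}$. This contradicts Lemma 3.2. ∎

**Remark 5.1.** With two levels, the two usual ways of selecting among mild equilibria agree once randomization is allowed. The optimal mild value exists, and it is the only value of a weak equilibrium.

## 6 Application to Real Options Valuation

We first take the model of Huang and Yu (2021, Section 4). The state is a geometric Brownian motion with constant drift $b\in[\underline b,\overline b]$ and volatility $\sigma\in[\underline\sigma,\overline\sigma]$, where $\underline b\ge0$ and $0<\underline\sigma<\overline\sigma$. The payoff is $g(x)=(K-x)^+$. The quantities $J$ and $J^\varepsilon$ are defined as before, with minima and maxima over $(b,\sigma)$.

Let $m(b,\sigma)$ be the positive root of $\frac12\sigma^2m(m+1)-bm=r$. It increases in $b$ and strictly decreases in $\sigma$. Put
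$$m_1=m(\overline b,\underline\sigma),\quad m_2=m(\underline b,\overline\sigma),\quad\bar m=\alpha m_1+(1-\alpha)m_2,\quad a^*=\frac{\bar mK}{1+\bar m}.$$
Huang and Yu show that $(0,y]$, with $y\le K$, is a mild equilibrium exactly when $y\ge a^*$. They also show that $(0,a^*]$ is optimal among pure equilibria.

**Proposition 6.1.** *Let $0<\alpha<1$ and $a^*\le y<K$. For the region $(0,y]$, there is $c>0$ such that*
$$J^\varepsilon(y)-J(y)=c\sqrt\varepsilon+O(\varepsilon).$$
*In particular, the optimal equilibrium $(0,a^*]$ is neither weak nor strong.*

*Proof.* Under $(b,\sigma)$, the value is $K-x$ for $x\le y$, and $(K-y)(y/x)^{m(b,\sigma)}$ for $x>y$. Uniformly in the parameters, it equals
$$K-x+k\,(x-y)^++O((x-y)^2),\qquad k=k(b,\sigma):=1-m(b,\sigma)\frac{K-y}y .$$
Waiting for time $\varepsilon$ at $y$ therefore yields $K-y+\sigma ky\sqrt{\varepsilon/2\pi}+O(\varepsilon)$. It remains to show that $\alpha\min\sigma k+(1-\alpha)\max\sigma k>0$.

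Let $k_1=\min k$ and $k_2=\max k=k(\underline b,\overline\sigma)>k_1$. The condition $y\ge a^*$ reads $\alpha k_1+(1-\alpha)k_2\ge0$. Hence $k_2>0$. For each $(b,\sigma)$,
$$\alpha\sigma k+(1-\alpha)\overline\sigma k_2=\sigma\big(\alpha k+(1-\alpha)k_2\big)+(1-\alpha)(\overline\sigma-\sigma)k_2 .$$
Both terms on the right are nonnegative. The second is positive if $\sigma<\overline\sigma$. The first is positive if $\sigma=\overline\sigma$, because then $k>k_1$. Compactness completes the proof. ∎

Now let the drift be zero and $\sigma\in\{\underline\sigma,\overline\sigma\}$. Theorem 5.1 applies in logarithmic coordinates, with $A=\frac12x^2\partial_{xx}$, $s_1=\underline\sigma^2$ and $s_2=\overline\sigma^2$. Put $\kappa=(1-\alpha)/\alpha$.

**Proposition 6.2.** *In this case, there is a unique pair $0<x_0<x_1<K$ such that the function*
$$V(x)=\frac{2r}p\int_{x_0}^x\frac{(x-y)(K-y)}{y^2}\,dy$$
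*satisfies*
$$\begin{aligned}x_1V'(x_1)+m_2V(x_1)&=(1+m_2)x_1-m_2K,\\ \kappa\big(x_1V'(x_1)+m_1V(x_1)\big)&=m_1K-(1+m_1)x_1 .\end{aligned}\tag{6.1}$$
*The equilibrium of Theorem 5.1 stops on $(0,x_0]$ and continues on $(x_1,\infty)$. On $(x_0,x_1]$, it has intensity*
$$\lambda(x)=r\Big[\Big(\frac{s_2}p-1\Big)\frac{K-x}{V(x)}-1\Big].$$
*Moreover, $x_1<a^*$.*

*Proof.* Let $(w,v)$ solve (5.1). Both functions are positive, so they touch $g$ only in $(0,K)$. We have $Aw,Av\ge0$ off the respective contact sets, and $Aw,Av=0$ a.e. on them. Hence $w$ and $v$ are convex in $x$.

Since $g\le w\le v\le K$, the functions $w-g$ and $v-g$ are convex on $(0,K)$ and vanish at $0+$. Their zero sets are thus $(0,x_1]$ and $(0,x_0]$, with $0\le x_0\le x_1<K$. If $x_0=0$, then $\frac12x^2(s_1w+pv)''\ge r(K-x)$ near $0$, which contradicts boundedness. If $x_0=x_1$, the equilibrium is pure, which contradicts Theorem 3.1.

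On $(x_0,x_1)$, the equation $\pi_2=0$ reads $pAv=r(K-x)$. So $u_{s_2}=g+V$ and $u_{s_1}=g-\kappa V$ there. On $(x_1,\infty)$, the function $u_{s_i}$ is a multiple of $x^{-m_i}$. Both functions are $C^1$ at $x_1$, which is (6.1). The intensity comes from (5.2). Eliminating $V'(x_1)$ from (6.1) gives
$$\bar mK-(1+\bar m)x_1=(1-\alpha)(m_1-m_2)V(x_1)>0,$$
so $x_1<a^*$.

Conversely, any solution of (6.1) defines $C^1$ functions $u_{s_1},u_{s_2}$ by the same formulas. On $(0,x_1]$, the function $u_{s_1}$ decreases, and $m_1u_{s_1}(x_1)=-x_1u_{s_1}'(x_1)>0$. Hence $0<u_{s_1}\le u_{s_2}$ everywhere. On $(0,x_1)$, we get $\pi_1\ge r(g-(1-\alpha)v)=r\alpha u_{s_1}>0$. On $(0,x_0)$, we have $\pi_2=rg>0$. On $(x_1,\infty)$, positivity and strict convexity give $w>g$. Thus $(w,v)$ solves (5.1), and the pair $(x_0,x_1)$ is unique. ∎

**Remark 6.1.** As $x\downarrow x_0$, we have $\lambda(x)\sim(s_2-p)x_0^2/(x-x_0)^2$. The cumulative hazard therefore diverges on the way to $x_0$. An agent who starts above $x_0$ always exercises inside the band, at a random price below $a^*$.

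For example, let $K=1$, $r=0.06$, $\underline\sigma=0.1$, $\overline\sigma=0.4$ and $\alpha=1/2$. Solving (6.1) numerically gives $x_0\approx0.41$ and $x_1\approx0.60$, while $a^*=7/11$. The at-the-money value is about $0.217$, against $0.192$ for the best pure equilibrium.

## A Proof of Lemma 4.2

From (4.1),
$$sAw_s+p_sAv=rw_s+\lambda W_s .\tag{A.1}$$

*Proof of (a).* Let $\Psi=\max\{g,\max_su_s\}-v$, and suppose $\Psi(x)>k:=C_1/n$. If $\max_sU_s(x)\ge0$, the argument of Lemma 2.1 gives $A(u_s-v)\ge rk/s_2$ near $x$ for a maximizing $s$. Otherwise $J<g$ near $x$, so $\lambda=n$ there and
$$s_2A(g-v)\ge-C+n(g-v)\ge C_1-C .$$
For large $C_1$, (T4) gives $\Psi\le C_1/n$. Thus $U_s\le V+C_1/n$ and $V\ge-C_1/n$. By (4.1), $Av\ge-C$ and $\nu\le s_2Av+C$.

Next let $\Psi=\max_s(-W_s)$, and suppose $\Psi(x)=-W_s(x)>C_2/n$ with $C_2\ge C_1$. Near $x$, we have $J-g\le W_s+C_1/n<0$, so $\lambda=n$. By (A.1) and $Av,Ag\ge-C$,
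$$sA(-W_s)\ge-C-nW_s\ge C_2-C\quad\text{near }x .$$
For large $C_2$, (T4) gives $W_s\ge-C_2/n$. Hence $|U_s|\le C(V^++1/n)$, and (4.1) gives $|Au_s|\le C(1+\nu)$.

*Proof of (b).* We treat separately the states at which a level well below $s_2$ justifies stopping, and the remaining states. Let $S_\delta=S\cap[s_1,s_2-\delta]$, and define
$$\phi_s=-\frac{sW_s}{p_s},\qquad\bar\phi=\max_{s\in S_\delta}\phi_s,\qquad E=\{\bar\phi\ge0\},\qquad\psi=\bar\phi^+ .$$
By (a), $0\le\psi\le C/(n\delta)$.

**On $E$.** By (A.1) and $Ag\ge\gamma$, for $s\in S_\delta$,
$$A\phi_s\ge Av-H+(r+\lambda)\phi_s/s\quad\text{on }O .$$
Given $\eta>0$, use (2.3) to choose a finite $F\subset S_\delta$ with $\max_F\phi_s>\bar\phi-\eta$ on $\mathbb R^d$. Put $\psi_\eta=(\max_F\phi_s+\eta)^+$. By (T3),
$$A\psi_\eta\ge1_{\{\psi_\eta>0\}}\big(Av-H-(r+n)\eta/s_1\big)\quad\text{on }O .$$
As $\eta\downarrow0$, we have $\psi_\eta\to\psi$ uniformly and $1_{\{\psi_\eta>0\}}\to1_E$ pointwise. Hence
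$$1_EAv\le A\psi+1_EH\quad\text{on }O.\tag{A.2}$$

**Off $E$.** Let $Q$ be the bounded solution of
$$(r+\lambda)Q-s_2AQ=1+\nu ,$$
and put $\rho=\lambda Q$. Since $\nu\le\lambda\|g\|_\infty$, we have $0\le Q\le r^{-1}+\|g\|_\infty$. From $\nu\le s_2Av+C$ and (T1), we get $G_1\nu\le C$. Then $\rho\le s_2AQ+1+\nu$ gives $G_1\rho\le C$.

For $s\in S$, equation (4.1) and the definition of $Q$ yield
$$(r+\lambda-sA)(v-u_s)=\Big(1-\frac s{s_2}\Big)(rv+\lambda V)\le C(s_2-s)(1+\nu),$$
$$(r+\lambda-sA)Q\ge\frac{s_1}{s_2}(1+\nu).$$
By comparison, $v-u_s\le C(s_2-s)Q$.

At a.e. point with $\lambda>0$, we have $J\le g$. So $W_s\le0$ there for an $s$ minimizing $u_s$. If the point is not in $E$, this $s$ exceeds $s_2-\delta$. Then $V\le\alpha(v-u_s)\le C\delta Q$. By (4.1),
$$1_{E^c}Av\le1_{E^c}\frac{rv}{s_2}+C\delta\rho .\tag{A.3}$$
Adding (A.2) and (A.3) gives (4.2). ∎
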